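# Group Testing with Correlated Prior Statistics in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless, zero-error adaptive group testing on $n$ items whose defective set has a known correlated prior, with entropy $H$ and expected size $\mu$. With unlimited computation, $H+O(\mu+1)$ tests suffice on average. We ask when a polynomial-time algorithm can do as well, and prove four results.

1. For every strictly positive log-supermodular prior, given by an oracle for its unnormalized probabilities, $H+7\mu+2$ tests suffice. This covers all ferromagnetic Ising models with arbitrary fields.
2. Among priors built from a fixed finite set of strictly positive interactions and arbitrary item weights, this is the only tractable case. Under the randomized exponential time hypothesis, one interaction that is not log-supermodular forces a worst-case loss of a factor $\Omega(\log n)$.
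3. For strictly positive Markov random fields of degree $\Delta$, the best worst-case excess over the entropy is $(1+o(1))\log_2\Delta$ tests per defective as $\Delta\to\infty$. The lower bound assumes the randomized strong exponential time hypothesis.
4. For defectives produced by independent common causes with efficiently computable generating functions, such as overlapping communities, $H+4\mu+4$ tests suffice.

## I. Introduction

Group testing, introduced by Dorfman [1], seeks the defective items of a population through tests that report whether a chosen pool contains a defective (see the survey [2]). Li, Chan, Huang, Kaced and Jaggi [3] considered items that are defective independently with known, unequal probabilities. They turned source codes into adaptive algorithms using $2H+6\mu$ tests in expectation, where $H$ is the entropy of the defective set and $\mu$ is its expected size. They suggested that group testing and compression are closely related, and left correlation between neighbouring items for later work.

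We focus on such correlated priors. Infections cluster in households and workplaces, and faults spread between nearby devices. The joint entropy can then be far smaller than the sum of the individual entropies.

One might try to keep the maximum entropy principle of [3] and choose each pool to be positive with posterior probability near $1/2$. The difficulty is computing that probability. Even for the ferromagnetic Ising model, approximate inference with arbitrary fields is as hard as #BIS, the problem of approximately counting independent sets in bipartite graphs [4]. No polynomial-time algorithm is known for that problem (see [5] for a recent subexponential one).

It is therefore unclear whether the savings promised by the entropy can be obtained efficiently. We show that for wide classes of priors they can, with no posterior inference, and we identify where this fails.

### A. Related Work

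For independent items, Kealy, Johnson and Piechocki [6] reduced the coefficient of $H$ to one. Doger and Ulukus [7] obtained $H+3\mu+1$ when all probabilities are below $1/2$.

The closest work to ours is by Nikpey, Sarkar and Saeedi Bidokhti [8], who build on the set-system model of [9]. They treat arbitrary priors and give adaptive bounds of order $H+\mu$. Their algorithm updates a posterior on the list of all possible defective sets. For the priors considered here, that list can have $2^n$ entries.

Efficient algorithms have been designed for particular structures. These include disjoint and overlapping communities [10], [11] and a stochastic block infection model, for which order-optimality is proved in certain regimes [12]. Lau, Scarlett and Sun [13] study non-adaptive testing and give practical decoders for Ising priors. We know of no earlier polynomial-time guarantee of order $H+\mu$ for general Ising priors, and of no computational lower bound of the kind proved here.

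Our proofs use alphabetic codes [14], submodular minimization [15] and the polymer representation of a Markov random field [16]. Submodular minimization was applied to inference in log-supermodular models by Djolonga and Krause [17]. The exponential bound behind our common-cause algorithm is related to the variational bound of Jaakkola and Jordan [18], and its variable-by-variable analysis resembles Gurvits's capacity argument [19]. The lower bounds combine isolation [20] with the grouping of variables used by Traxler [21]. Log-supermodularity also appears in the classification of approximate counting problems [22], but there it marks the #BIS-hard case rather than a tractable one.

### B. Contributions

Our main result is a dichotomy (Corollary 1). Fix a finite set of strictly positive interactions. If all of them are attractive, a polynomial-time algorithm is within a constant factor of the optimum on every prior built from them. The factor tends to one when $H/(\mu+1)\to\infty$. Otherwise, under the randomized exponential time hypothesis, no polynomial-time algorithm improves in the worst case on ordinary binary splitting by more than a constant factor.

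The attractive case needs no assumption on the graph, the strength of the interactions or their order. It can also be carried out in $O(\log^3 n)$ stages (Theorems 3 and 4).

For arbitrary positive interactions of bounded degree, we determine the excess per defective, including its leading constant (Corollary 2). The lower bound here is conditional and uses interactions among more than two items. For common causes, we bound the number of tests on every individual defective set (Theorem 6).

All results concern noiseless adaptive testing. We report no experiments.

## II. Background

### A. Preliminaries

Table I collects the notation. Logarithms are to base 2, and $n\ge2$.

**Table I. Nomenclature**

| Notation | Description |
|---|---|
| $[n]$ | Set of items |
| $K$ | Defective set, with prior $P$ |
| $p_v$ | Marginal probability $\Pr[v\in K]$ |
| $\mu$ | Expected number of defectives, $\sum_v p_v$ |
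| $H$ | Entropy, $\mathbb E\log(1/P(K))$ |
| $W$, $Z$ | Unnormalized weight and its total, $P=W/Z$ |
| $T$ | Number of tests |
| $Q$ | Distribution defined by a predictor |
| $\Delta$ | Bound on the degree of the interaction graph |

*1) Model and Notations.* A test on a pool $S\subseteq[n]$ reveals whether $S\cap K\neq\emptyset$. An algorithm receives a description of the prior and chooses tests adaptively. It may be randomized, but it must output $K$ correctly for every $K\subseteq[n]$. A *stage* is a batch of tests performed in parallel.

Numerical data are rational. *Polynomial time* means polynomial in $n$ and the input length. When the prior is given by an oracle, the input length includes a bound on the bit length of its values. We write $A+v$ for $A\cup\{v\}$.

*2) Classes of Priors.* We identify subsets with their indicator vectors.

**Definition 1.** A strictly positive function $W$ is *attractive*, or log-supermodular, if
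$$W(A\cup B)\,W(A\cap B)\ge W(A)\,W(B)\qquad\text{for all }A,B.$$
An *attractive prior* is $P=W/Z$ for such a $W$, given by an oracle for $W$. The constant $Z$ is not given.

An example is the ferromagnetic Ising prior $W(S)=\prod_{v\in S}a_v\prod_{\{u,v\}\subseteq S}b_{uv}$, with arbitrary $a_v>0$ and $b_{uv}\ge1$. Taking all $b_{uv}=1$ gives the independent model of [3], with probabilities in $(0,1)$.

**Definition 2.** A *Gibbs prior* has weight
$$W(S)=\prod_{v\in S}a_v\prod_j f_j(S|_{E_j}).$$
Here $a_v>0$, each $E_j$ is a tuple of distinct items, and each *interaction* $f_j$ is a strictly positive function given by its table. Factors may be repeated.

- It is a *$\Gamma$-prior* if every $f_j$ belongs to a fixed finite set $\Gamma$.
- Its *interaction graph* joins two items that occur in a common $E_j$. If this graph has maximum degree at most $\Delta$, the prior is a *Markov random field of degree $\Delta$*.

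**Definition 3.** A *common-cause prior* is the law of $K=Y_1\cup\dots\cup Y_J$, where the $Y_j$ are independent random sets, each empty with positive probability. We require that the generating functions
$$g_j(z)=\mathbb E\prod_{v\in Y_j}z_v$$
can be evaluated in polynomial time at nonnegative integer points. The number $J$ counts towards the input length.

For example, let cause $j$ be active with probability $\alpha_j<1$, and then infect each $v$ independently with probability $\beta_{jv}$. Then
$$g_j(z)=1-\alpha_j+\alpha_j\prod_v(1-\beta_{jv}+\beta_{jv}z_v).$$
This *noisy-OR* model describes overlapping communities. It also describes the one-step spread from random seeds of [12], on an arbitrary weighted network. Common-cause priors need not be attractive.

### B. Fundamental Limits

The first limit is standard and holds regardless of running time.

**Theorem 1 (Information Bound).** *Every algorithm satisfies $\mathbb E[T]\ge\max\{H,\mu\}$.*

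Lemma 1 below shows that $H+2\mu+2$ is achievable for every strictly positive prior when computation is free. Any larger gap is therefore computational.

We use two standard hypotheses about bounded-error randomized algorithms for formulas with $N$ variables [23].

- **rETH:** for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta N})$.
- **rSETH:** for every $\eta>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\eta)N})$.

**Theorem 2 (Computational Bounds).**

*(a) Assume rETH, and let $\Gamma$ contain an interaction that is not attractive. There is a $c>0$ such that no polynomial-time algorithm satisfies*
$$\mathbb E[T]\le c\,(H+\mu+1)\log n$$
*on all $\Gamma$-priors with sufficiently large $n$.*

*(b) Assume rSETH. For all $\varepsilon\in(0,1)$ and $C\ge1$ there is a $\Delta_0$ with the following property. For every $\Delta\ge\Delta_0$, no polynomial-time algorithm satisfies*
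$$\mathbb E[T]\le(1-\varepsilon)\,\mu\log\Delta+C\,(H+\mu+1)$$
*on all Markov random fields of degree $\Delta$.*

The proofs are in Appendices A and B.

## III. Main Results

We first reduce group testing to sequential prediction. We then describe an algorithm for each class of priors and state the resulting bounds.

### A. From Predictors to Tests

A *predictor* examines the items one at a time. Given the statuses seen so far, it selects an unexamined item $v$ and announces a probability $\pi_v\in(0,1)$ that $v$ is defective. We call $\pi_v/(1-\pi_v)$ the *odds*. The predictor defines the distribution
$$Q(K)=\prod_{v\in K}\pi_v\prod_{v\notin K}(1-\pi_v),$$
where the $\pi_v$ are those announced when the defective set is $K$.

**Lemma 1.** *Every predictor yields a deterministic algorithm with*
$$T\le\log\frac1{Q(K)}+2|K|+2\qquad\text{for every }K.$$
*If the predictor runs in polynomial time, so does the algorithm.*

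The algorithm repeatedly locates the next defective using an alphabetic code (Appendix C). It remains to find efficient predictors for which $\log(P(K)/Q(K))$ is a small multiple of $|K|$, at least on average.

### B. Envelope Algorithms for Attractive Priors

*1) Sequential Algorithm.* Suppose the items of $A$ are known to be defective. Exact inference would sum the weights of supersets of $A$. We instead take the best superset, after penalizing its size. Define
$$\widehat W(A)=\max_{S\supseteq A}3^{-|S|}W(S),\qquad \lambda_v(A)=\frac{\widehat W(A+v)}{\widehat W(A)}\quad(v\notin A).\tag{1}$$
Each value of the *envelope* $\widehat W$ requires one submodular minimization.

The predictor examines the items in the order $1,\dots,n$. It gives $v$ the odds $\lambda_v(A)$, where $A$ is the set of defectives found so far.

The maximum anticipates clusters of defectives that have not yet been seen. The penalty stops one large cluster from raising the odds of all its members at once.

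*2) Parallel Algorithm.* Assign each item independently and uniformly to one of $L=\lceil\log n\rceil$ layers, and process the layers in order. Let $A$ be the set of defectives in earlier layers. Give each item $v$ of the current layer the score
$$r_v=\max\{\lambda_v(A),1/n\}.$$

Split the layer greedily into consecutive groups of total score at most one. Process all groups in parallel as follows.

1. Test the group, and stop if the test is negative.
2. Find its first defective with an alphabetic code for the scores.
3. Divide the items after that defective into two nearly equal groups, and process both in parallel.

Each layer is thus treated as an instance of the independent model.

### C. Pool-and-Trace Algorithm for Markov Random Fields

Normalize $W$ so that $W(\emptyset)=1$. Write $N[\gamma]$ for a set $\gamma$ together with its neighbours in the interaction graph. For a nonempty connected set $\gamma$, put
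$$w(\gamma)=\frac{W(\gamma)}{1+W(\gamma)}.$$

*1) Scores.* Fix $\varepsilon>0$ and let $s=\lfloor\log n/(\varepsilon\log\Delta)\rfloor$. Solve the linear program
$$\text{minimize }\sum_u y_u\quad\text{subject to}\quad y\ge0,\quad \sum_{u\in N[\gamma]}y_u\ge w(\gamma)\ \text{ for all connected }\gamma\text{ with }|\gamma|\le s.\tag{2}$$
If the marginals are known, skip this step and take $y_u=p_u$. Then set
$$r_v=\frac1n+\frac1{\Delta+1}\sum_{u\in N[\{v\}]}y_u.$$

*2) Predictor.* If some unexamined item is adjacent to a known defective, examine the first such item with odds $1/\Delta$. Otherwise, examine an unexamined item $v$ of largest score, with odds $r_v$.

### D. Tilting Algorithm for Common Causes

Add $n$ artificial causes, the $v$-th of which equals $\{v\}$ with probability $1/n$ and is otherwise empty. Maintain a vector $z$, initially all ones, and examine the items in order.

At item $v$, compute
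$$b_j=1-\frac{g_j(z)|_{z_v=0}}{g_j(z)}\ \text{ for every cause }j,\qquad h_v=\sum_j b_j,\qquad \pi_v=1-\prod_j(1-b_j).$$
Announce $\pi_v$. If $v$ is not defective, set $z_v=0$. If it is defective, set $z_v=\lceil1/h_v\rceil$.

Conditioning on a defective item would make the causes dependent. Raising $z_v$ favours the causes that can explain $v$ while keeping them independent.

### E. Upper Bounds on the Number of Tests $T$

**Theorem 3.** *For every attractive prior, the sequential envelope algorithm runs in deterministic polynomial time and satisfies*
$$\mathbb E[T]\le H+7\mu+2.$$
*Moreover, for every $t\ge0$,*
$$\Pr\left[T>\log\frac1{P(K)}+7|K|+2+t\right]\le2^{-t}.$$

**Theorem 4.** *For every attractive prior, the parallel envelope algorithm runs in polynomial time, uses $O(\log^3n)$ stages, and satisfies*
$$\mathbb E[T]\le H+12\mu+\log n+3.$$

**Theorem 5.** *Let $\Delta\ge2$ and $\varepsilon\in(0,1]$. For every Markov random field of degree $\Delta$, the pool-and-trace algorithm satisfies*
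$$\mathbb E[T]\le H+(1+\varepsilon)\,\mu\log\Delta+6\mu+4.$$
*It is deterministic, and its running time is polynomial in the input length and $n^{1/\varepsilon}$. If the marginals are given, the bound holds with $\varepsilon=0$ in polynomial time, using only the marginals and the graph.*

**Theorem 6.** *For every common-cause prior, the tilting algorithm runs in deterministic polynomial time and satisfies*
$$T\le\log\frac1{P(K)}+4|K|+4$$
*for every $K$ with $P(K)>0$. In particular, $\mathbb E[T]\le H+4\mu+4$.*

The proofs are in Appendices D–G.

Products of attractive functions are attractive. Also, binary splitting uses at most $|K|(\lceil\log n\rceil+1)+1$ tests without any prior. Theorems 1, 2(a) and 3 therefore give the following.

**Corollary 1 (Dichotomy).** *Assume rETH, and let $\Gamma$ be a finite set of strictly positive interactions. Consider the ratio between the expected number of tests of a polynomial-time algorithm and that of an optimal algorithm, in the worst case over $\Gamma$-priors.*

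- *If every member of $\Gamma$ is attractive, a ratio $O(1)$ is achievable.*
- *Otherwise, a ratio $O(\log n)$ is achievable and $o(\log n)$ is not.*

Taking $\varepsilon=1/\log\Delta$ in Theorem 5 and applying Theorem 2(b) gives the second classification.

**Corollary 2 (Sharp Excess).** *For fixed $\Delta$, let $\kappa(\Delta)$ be the infimum of all $\kappa$ for which some polynomial-time algorithm satisfies $\mathbb E[T]\le H+\kappa\mu+4$ on every Markov random field of degree $\Delta$. Then $\kappa(\Delta)\le\log\Delta+7$. Under rSETH,*
$$\kappa(\Delta)=(1+o(1))\log\Delta\qquad\text{as }\Delta\to\infty.$$

The test outcomes of a deterministic algorithm form a prefix-free code for $K$. Theorems 3, 5 and 6 thus also give polynomial-time lossless source codes with the same expected lengths.

## Appendix

### A. Proof of Theorem 1

Fix the algorithm's random choices. Its outcome sequences form a prefix-free code for $K$, so $\mathbb E[T]\ge H$.

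For each $v\in K$, the runs on $K$ and on $K\setminus\{v\}$ must differ. Hence some pool tested in the run on $K$ meets $K$ exactly in $\{v\}$. These pools are distinct for different $v$, so $T\ge|K|$. ∎

### B. Proof of Theorem 2

We use two published results.

- *Isolation* [20]. Give each element of an $n$-set an independent uniform weight in $\{1,\dots,2n\}$. Any fixed nonempty family of subsets then has a unique member of maximum weight with probability at least $1/2$.
- *Sparsification* [23], [24]. For all $q$ and $\eta>0$ there is a $d$ with the following property. In time $2^{\eta N}\mathrm{poly}(N)$, any $q$-CNF on $N$ variables can be written as a disjunction of at most $2^{\eta N}$ $q$-CNFs in which each variable occurs in at most $d$ clauses.

**Step 1: from constraints to a prior.** Consider a constraint problem with $k$ variables and nonempty finite domains. Take as items the $n$ pairs (variable, value). The constraints are a list of *forbidden sets* of items.

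A *conflict* is a forbidden set, or a pair of items with the same variable. Conflict-free sets have at most $k$ items, and those with exactly $k$ items are the solutions.

Draw the $\omega_v$ independently and uniformly from $\{1,\dots,2n\}$, and put
$$M=2n^2+1,\qquad a_v=8^{\,n(M+\omega_v)}.$$
For any $\rho$ with $0<\rho\le8^{-n}/\max_v a_v$, define
$$W(S)=\rho^{\,e(S)}\prod_{v\in S}a_v,\tag{3}$$
where $e(S)$ is the number of conflicts contained in $S$. This is a Gibbs prior with one interaction per conflict. Its numbers can be chosen with polynomial bit length.

Suppose a solution exists. With probability at least $1/2$, a unique solution $S^*$ maximizes $\sum_{v\in S}\omega_v$. Assume this happens.

Since $M>\sum_v\omega_v$, every other conflict-free set has a smaller value of $\sum_{v\in S}(M+\omega_v)$. Its weight is thus at most $8^{-n}W(S^*)$. If $S$ contains a conflict, deleting an item of that conflict multiplies the weight by at least $8^n$. Repeated deletions end at a conflict-free set. Therefore
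$$W(S)\le8^{-n}W(S^*)\qquad\text{for every }S\ne S^*.$$
It follows that $P(S^*)\ge1-4^{-n}$. For large $n$, we get $H\le1$ and $\mu\le k+1$.

**Step 2: from tests to search.** Suppose a polynomial-time algorithm has $\mathbb E[T]\le B$ on this prior, where $B\le\mathrm{poly}(n)$. For large $n$,
$$\mathbb E[T\mid K=S^*]\le B/P(S^*)\le B+1.$$
By Markov's inequality, the algorithm uses fewer than $B+2$ tests on $S^*$ with probability at least $1/(B+2)$.

Run the algorithm while answering its tests by fair coin flips. Abort if it exceeds $B+2$ tests or its time bound. It outputs $S^*$ with probability at least $2^{-B-2}/(B+2)$.

Repeat the whole experiment, including the choice of weights, and check each output. This decides the constraint problem with bounded error in time $2^B$ times a polynomial in its size.

**Step 3: part (a).** By rETH and sparsification, there is a $\delta>0$ such that 3-SAT with $m$ clauses cannot be solved in randomized time $O(2^{\delta m})$.

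Divide the clauses into $k=\lceil m/b\rceil$ blocks of size at most $b=\lceil\log m\rceil$. Each block is a variable of a constraint problem. Its values are the assignments to its Boolean variables that satisfy its clauses, and there are at most $8^b$ of them. If some block has no value, reject. Forbid every pair of inconsistent values. All conflicts are then pairs.

We now realize (3) using a non-attractive $f\in\Gamma$, of arity $r$ say. For a positive function, the inequality in Definition 1 follows by telescoping from the cases $A=D+u$, $B=D+v$. Hence some assignment $\sigma$ to $r-2$ arguments of $f$ leaves a function
$$f_\sigma(x,y)=f_\sigma(0,0)\,\alpha^x\beta^y\theta^{xy}\qquad\text{with }\theta<1.$$

Add $r-2$ extra items to serve as those arguments. Place $\ell$ copies of $f$ on each conflict together with the extra items. Choose $\ell=\mathrm{poly}(n)$ so that $\theta^\ell\le8^{-n}/\max_v a_v$. Cancel the factors $\alpha^\ell$ and $\beta^\ell$ by adjusting the item weights. Conditional on the extra items taking the values $\sigma$, the prior is (3) with $\rho=\theta^\ell$.

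Give each extra item weight $\Lambda$ or $1/\Lambda$, according as its value in $\sigma$ is 1 or 0. Before these weights are added, the ratio between any two configuration weights is at most $2^{\mathrm{poly}(n)}$. Some $\Lambda=2^{\mathrm{poly}(n)}$ therefore forces $\sigma$ with probability at least $1-4^{-n}$.

The result is a $\Gamma$-prior of polynomial size. For large $m$, it has between $k$ and $m^5$ items. If the formula is satisfiable and isolation succeeds, one configuration has probability at least $1-2\cdot4^{-n}$. Then $H\le1$ and $\mu\le k+r$, and Step 2 applies unchanged.

An algorithm as in part (a) would give
$$B=5c\,(k+r+2)\log m\le6cm$$
for large $m$. This is a contradiction when $6c<\delta$.

**Step 4: part (b).** By rSETH and sparsification, there are $q$ and $d$ such that $q$-SAT with at most $d$ occurrences per variable cannot be solved in randomized time $O(2^{(1-\varepsilon/4)N})$.

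Let $b$ be the largest integer with $(1+bdq)2^b\le\Delta$. Then $\log\Delta=b+O(\log b)$ as $\Delta\to\infty$.

Divide the Boolean variables into $k=\lceil N/b\rceil$ blocks of size at most $b$. The values of a block are all assignments to it. For each clause, forbid every combination of values of the blocks it touches that falsifies it.

A block shares clauses with at most $bdq$ other blocks. Thus (3) is a Markov random field of degree $\Delta$, of polynomial size for fixed $\Delta$.

An algorithm as in part (b) would give
$$B=(1-\varepsilon)(k+1)\log\Delta+C(k+3)\le(1-\varepsilon/2)N+O(1),$$
provided $\Delta$ is large in terms of $\varepsilon$, $C$, $q$ and $d$. Step 2 then gives a contradiction. ∎

### C. Proof of Lemma 1

We recall the alphabetic search of Gilbert and Moore [14]. Let $q_1,q_2,\dots$ be finitely many positive numbers with sum one. An unknown index $I$ can be found with fewer than
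$$\log(1/q_I)+2\tag{4}$$
questions of the form "is $I\le j$?".

To see this, represent $j$ by the point $q_1+\dots+q_{j-1}+q_j/2$, and bisect $[0,1)$ until only one point remains. Every other point is at distance more than $q_I/2$ from the point of $I$. So $\lceil\log(2/q_I)\rceil$ bisections suffice.

The algorithm works in phases. At the start of a phase, simulate the predictor as if all unexamined items were non-defective. This lists them as $v_1,\dots,v_m$, with announced probabilities $\pi_1,\dots,\pi_m$. Put
$$q_j=\pi_j\prod_{i<j}(1-\pi_i)\quad(j\le m),\qquad q_{m+1}=\prod_{i\le m}(1-\pi_i).$$

Let $I$ be the position of the first defective in the list, or $m+1$ if there is none. Testing $\{v_1,\dots,v_j\}$ answers the question "is $I\le j$?". Find $I$ by alphabetic search, pass the statuses up to position $I$ to the predictor, and continue while unexamined items remain.

There are at most $|K|+1$ phases, and the product of their values $q_I$ is $Q(K)$. Summing (4) over the phases gives the bound. Each phase calls the predictor at most $n$ times. ∎

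### D. Proof of Theorem 3

We first establish two properties of the envelope (1).

**Lemma 2.** *For $v\notin A$, we have $0<\lambda_v(A)\le1$, and $\lambda_v(A)$ is nondecreasing in $A$.*

*Proof.* The envelope is positive and nonincreasing, which gives the first claim.

Let $S$ and $S'$ attain the maxima for $A$ and $B$. Then $S\cup S'\supseteq A\cup B$ and $S\cap S'\supseteq A\cap B$. Also $|S\cup S'|+|S\cap S'|=|S|+|S'|$. Since $W$ is attractive,
$$\widehat W(A\cup B)\,\widehat W(A\cap B)\ge\widehat W(A)\,\widehat W(B).$$
For $A\subseteq B$ and $v\notin B$, apply this inequality to $A+v$ and $B$. It gives $\lambda_v(B)\ge\lambda_v(A)$. ∎

The next lemma controls the total odds spent on non-defective items. Define
$$R(K)=\prod_{v\notin K}\bigl(1+\lambda_v(K)\bigr).$$

**Lemma 3.** $\mathbb E\bigl[3^{-|K|}R(K)\bigr]\le1$. *Consequently, $\mathbb E\log R(K)\le\mu\log3$.*

*Proof.* Let $B$ be disjoint from $K$. Adding its elements one at a time and using Lemma 2 gives
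$$\widehat W(K)\prod_{v\in B}\lambda_v(K)\le\widehat W(K\cup B).$$
Summing over $B$ yields $\widehat W(K)R(K)\le\sum_{A\supseteq K}\widehat W(A)$. Since $3^{-|K|}W(K)\le\widehat W(K)$,
$$
\begin{aligned}
\sum_K3^{-|K|}W(K)R(K)
&\le\sum_K\sum_{A\supseteq K}\widehat W(A)=\sum_A2^{|A|}\widehat W(A)\\
&\le\sum_A2^{|A|}\sum_{S\supseteq A}3^{-|S|}W(S)\\
&=\sum_S3^{-|S|}W(S)\sum_{A\subseteq S}2^{|A|}=\sum_SW(S)=Z.
\end{aligned}
$$
Divide by $Z$. The second claim follows from Jensen's inequality. ∎

**Number of tests.** Write $K_{<v}=K\cap\{1,\dots,v-1\}$. The odds of the defective items telescope, so
$$Q(K)=\frac{\widehat W(K)}{\widehat W(\emptyset)}\prod_{v=1}^n\frac1{1+\lambda_v(K_{<v})}.$$
Since $\widehat W(\emptyset)\le Z$, we have
$$\frac{\widehat W(K)}{\widehat W(\emptyset)}\ge3^{-|K|}P(K).\tag{5}$$

By Lemma 2, the factor $1+\lambda_v(K_{<v})$ is at most 2 when $v\in K$, and at most $1+\lambda_v(K)$ otherwise. Hence $P(K)/Q(K)\le6^{|K|}R(K)$. Lemma 3 now gives
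$$\mathbb E[U]\le1,\qquad\text{where }U=18^{-|K|}\frac{P(K)}{Q(K)}.$$

By Lemma 1,
$$T\le\log\frac1{P(K)}+(2+\log18)|K|+2+\log U,$$
and $2+\log18<7$. Jensen's inequality gives $\mathbb E\log U\le0$. Markov's inequality gives $\Pr[\log U>t]\le2^{-t}$. Both bounds of the theorem follow.

**Running time.** Computing $\widehat W(A)$ means minimizing the submodular function
$$F(S)=|S|\log3-\log W(S)$$
over $S\supseteq A$. A rational-valued submodular function given by an oracle can be minimized in polynomial time [15].

To apply this, round $F$ to a rational function $\widetilde F$ with error at most $\delta$. The function
$$\widetilde F(S)-4\delta\binom{|S|}{2}$$
is submodular, because rounding changes each second difference by at most $4\delta$. It differs from $F$ by $O(n^2\delta)$.

The values of $W$ have polynomial bit length, so distinct values of $F$ differ by at least $2^{-\mathrm{poly}}$. For a suitable $\delta$ of polynomial bit length, every minimizer of the rounded function therefore minimizes $F$. ∎

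### E. Proof of Theorem 4

**Cost of a layer.** Consider a layer with total score $\Sigma$ and $k'$ defectives. Any two consecutive initial groups have total score above one. So there are at most $2\Sigma+1$ initial groups.

Each defective found creates at most two more groups. Every group has total score at most one, so by (4) finding $v$ costs at most $\log(1/r_v)+2\le\log n+2$ tests. The layer therefore uses at most
$$\sum_{v\text{ defective in the layer}}\log\frac1{r_v}+4k'+2\Sigma+1$$
tests.

Group sizes at least halve at each level of the recursion. A layer thus takes $O(\log^2n)$ stages, and the algorithm takes $O(\log^3n)$.

**Total score.** For $v\in K$ we have $r_v\le1$. For $v\notin K$, Lemma 2 gives $r_v\le\lambda_v(K)+1/n$. Since $\lambda\le\log(1+\lambda)$ on $[0,1]$, the scores sum to at most $|K|+1+\log R(K)$. Summing over layers,
$$T\le\sum_{v\in K}\log\frac1{r_v}+6|K|+2\log R(K)+L+2.\tag{6}$$

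**Cost of the defectives.** Fix $K$ and $v\in K$. For $A\not\ni v$, put
$$\varphi_v(A)=-\log\max\{\lambda_v(A),1/n\}.$$
This function is nonincreasing in $A$ and takes values in $[0,\log n]$.

Let $\tau(v)$ be the layer of $v$. Let $A^v_t$ be the set of defectives other than $v$ in layers $1,\dots,t$. Then $\log(1/r_v)=\varphi_v(A^v_{\tau(v)-1})$.

Given the layers of the other items, the sets $A^v_t$ are fixed and $\tau(v)$ is uniform. Telescoping over its $L$ values gives
$$\mathbb E\Bigl[\varphi_v(A^v_{\tau(v)-1})-\varphi_v(A^v_{\tau(v)})\Bigm|K\Bigr]\le\frac{\log n}{L}\le1.\tag{7}$$

List $K$ in order of layers, breaking ties by index. Let $B_v$ be the set of predecessors of $v$ in this list. Then $B_v\subseteq A^v_{\tau(v)}$, so by (5),
$$\sum_{v\in K}\varphi_v(A^v_{\tau(v)})\le\sum_{v\in K}\log\frac1{\lambda_v(B_v)}=\log\frac{\widehat W(\emptyset)}{\widehat W(K)}\le\log\frac1{P(K)}+|K|\log3.\tag{8}$$

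Combining (6), (7), (8) and Lemma 3,
$$\mathbb E[T]\le H+(7+3\log3)\mu+L+2\le H+12\mu+\log n+3.$$
The running time is polynomial by Appendix D. ∎

### F. Proof of Theorem 5

Suppose $S$ and $S'$ are disjoint and no edge joins them. Then no interaction involves both sets. Since $W(\emptyset)=1$, it follows that $W(S\cup S')=W(S)W(S')$. We draw two consequences.

First, let $\gamma$ range over the connected components of $K$. Summing $W$ over all unions of these components gives $Z\ge\prod_\gamma(1+W(\gamma))$. Hence
$$P(K)\le\prod_\gamma w(\gamma).\tag{9}$$

Second, fix a nonempty connected set $\gamma$ and put $x=\Pr[K\cap N[\gamma]\ne\emptyset]$. The sets having $\gamma$ as a component are exactly the sets $\gamma\cup S$ with $S\cap N[\gamma]=\emptyset$. Their total probability is $W(\gamma)(1-x)$, and each of them meets $N[\gamma]$. So $x\ge W(\gamma)(1-x)$, and
$$\sum_{u\in N[\gamma]}p_u\ge x\ge w(\gamma).\tag{10}$$

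**Scores.** By (10), the marginals are feasible for (2). Thus $\sum_uy_u\le\mu$ and $\sum_vr_v\le\mu+1$. For every connected $\gamma$ with $|\gamma|\le s$,
$$\max_{v\in\gamma}r_v\ge\frac1{|\gamma|}\sum_{v\in\gamma}r_v\ge\frac{w(\gamma)}{(\Delta+1)|\gamma|}.\tag{11}$$
If $y=p$, then (11) holds for connected sets of every size.

**Number of tests.** Let $o_v$ be the odds announced for $v$. Then
$$Q(K)=\frac{\prod_{v\in K}o_v}{\prod_{v\in[n]}(1+o_v)}.$$
At most $\Delta|K|$ items are examined as neighbours of known defectives. The denominator is therefore at most $e^{|K|+\mu+1}$.

Consider a component $\gamma$ of $K$. Its first examined item is not adjacent to a known defective, so it is selected by score. Its odds are $\max_{v\in\gamma}r_v$. All other items of $\gamma$ are then examined as neighbours, with odds $1/\Delta$.

If $|\gamma|\le s$, then (11) and $\tfrac32|\gamma|\le2^{|\gamma|}$ give
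$$\sum_{v\in\gamma}\log\frac1{o_v}\le\log\frac1{w(\gamma)}+|\gamma|\log\Delta+|\gamma|.$$
If $|\gamma|>s$, then $r_v\ge1/n$ gives
$$\sum_{v\in\gamma}\log\frac1{o_v}\le\log n+|\gamma|\log\Delta\le(1+\varepsilon)|\gamma|\log\Delta.$$

Sum over the components, and apply (9) and Lemma 1:
$$T\le\log\frac1{P(K)}+(1+\varepsilon)|K|\log\Delta+3|K|+(|K|+\mu+1)\log e+2.$$
Taking expectations proves the bound. When $y=p$, the first case covers every component, so the bound holds with $\varepsilon=0$.

**Running time.** A vertex lies in at most $(e\Delta)^{j-1}$ connected sets of size $j$ [25]. The program (2) thus has at most $n(e\Delta)^s\le n^{1+3/\varepsilon}$ constraints. They can be listed by growing sets one vertex at a time, and the program can be solved in time polynomial in its size. ∎

### G. Proof of Theorem 6

Let $P'$ be the prior including the artificial causes. They are all empty with probability $(1-1/n)^n\ge1/4$, so $P'(K)\ge P(K)/4$.

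Let $N_v$ be the number of causes that contain $v$, and put
$$\Phi(z)=\prod_jg_j(z)=\mathbb E\prod_vz_v^{N_v}.$$

Each $g_j$ has nonnegative coefficients and a positive constant term, so $0\le b_j<1$. The artificial cause of $v$ has $b_j=1/n$ when $v$ is examined. Hence $\pi_v\in(0,1)$, $h_v\ge1/n$, and the entries of $z$ stay in $\{0,\dots,n\}$. The predictor therefore runs in polynomial time.

Each $g_j$ is affine in $z_v$. Changing $z_v$ from 1 to $t\ge0$ thus multiplies $\Phi$ by
$$\psi_v(t)=\prod_j\bigl(1+b_j(t-1)\bigr)\le e^{h_v(t-1)}.$$
In particular,
$$\pi_v=1-\psi_v(0)\ge1-e^{-h_v}\ge\frac{h_v}{1+h_v}.$$

We claim that $t_v=\lceil1/h_v\rceil$ satisfies
$$\frac{\psi_v(t_v)}{t_v}\le4\pi_v.\tag{12}$$
If $h_v\ge1$, the left side equals 1 and $\pi_v\ge1/2$. Otherwise $t_v\ge2$, and $x=h_v(t_v-1)$ lies in $[1/2,1)$. Then
$$\frac{\psi_v(t_v)}{t_v\pi_v}\le e^x\,\frac{1+1/h_v}{t_v}=e^x\,\frac{1+(t_v-1)/x}{t_v}\le\frac{e^x}{x}\le2\sqrt e<4.$$

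At the end of the run on $K$, we have $z_v=0$ for $v\notin K$ and $z_v=t_v\ge1$ for $v\in K$. On the event that the union of the causes is $K$, the product $\prod_vz_v^{N_v}$ is at least $\prod_{v\in K}t_v$. Since $\Phi$ equals 1 initially,
$$P'(K)\prod_{v\in K}t_v\le\Phi(z)=\prod_{v\notin K}(1-\pi_v)\prod_{v\in K}\psi_v(t_v).$$

By (12), $P'(K)\le4^{|K|}Q(K)$. Hence
$$\log\frac1{Q(K)}\le\log\frac1{P(K)}+2|K|+2,$$
and Lemma 1 completes the proof. ∎
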